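\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Si}{\Sigma}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title[On the best possible power for testing mean vectors]{On the best possible power for testing the equality of high dimensional mean vectors with unequal covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we determine the exact asymptotic maximin power for testing the equality of $k$ normal mean vectors when the covariance matrices are unknown, unequal and unrestricted. Let $p$ be the dimension and $n_1\le\dots\le n_k$ the sample sizes. At level $\alpha$ and squared Mahalanobis distance $\rho$, this power is $\Phi(-\xi_\alpha+\rho/\si)$, where $\si^2=2p\sum_{i<k}(n_i-2)/(n_i-p-4)$. The formula holds whenever $n_1-p\to\infty$ and $kp\to\infty$, with no other relation between $k$, $p$ and the sample sizes. It also holds in fixed dimension for many groups of size at least $p+5$, and this size cannot be lowered. A finer formula, in terms of an effective dimension of each group, allows $p$ to exceed the group sizes and locates the point at which testing becomes impossible. In high dimension the bounds are attained by an affine invariant test that is exactly similar and unbiased in finite samples.
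\end{abstract}

\maketitle

\section{Introduction.}

Experiments that compare several treatments often record about as many variables as there are subjects in a group. There is seldom a reason to believe that the treatments leave the covariance matrix unchanged, and many tests have been designed for this situation. In this article we ask how much power any test can guarantee when nothing is assumed about the covariance matrices, and which test guarantees it.

Let $X_{i1},\dots,X_{in_i}$, $i=1,\dots,k$, be independent samples from $N_p(\mu_i,\Si_i)$. Here $k\ge2$, $n_1\le\dots\le n_k$, and the $\Si_i$ are unknown positive definite matrices. The hypothesis is
\begin{align}\label{h}
H_0:\mu_1=\dots=\mu_k .
\end{align}
The classical approximate tests go back to \citet{Cochran} and \citet{James}. The case of many small groups was studied by \citet{AP}. For large $p$, \citet{BS} and \citet{CQ} proposed two-sample tests based on the Euclidean distance. \citet{HBWW} extended them to \eqref{h} with unequal covariance matrices; see also \citet{ZGZ} and \citet{WX}. For one and two samples, minimax rates in the Euclidean distance were found by \citet{BF}. Tests that use estimated covariance matrices to gain power were developed by \citet{LAPPW} and \citet{RL} under a common covariance matrix, and by \citet{Wang} for two unequal ones. To our knowledge, the exact maximin power for \eqref{h} has not been determined.

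Let us first recall two results which serve as benchmarks. Write $q=(k-1)p$ and
\[
\Delta=\min_{\mu}\sum_{i=1}^kn_i(\mu_i-\mu)'\Si_i^{-1}(\mu_i-\mu).
\]
If the $\Si_i$ are known, the $\chi^2_q$ test is maximin and its noncentrality is $\Delta$. Its power is $\Phi(-\xi_\alpha+\Delta/\sqrt{2q})+o(1)$ as $q\to\infty$, where $\xi_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. If $k=2$, $\Si_1=\Si_2$ is unknown and $p/n\to y\in(0,1)$ with $n=n_1+n_2$, then \citet{BS} showed that Hotelling's test has power
\begin{align}\label{bs}
\Phi\Big(-\xi_\alpha+\Delta\Big/\sqrt{2pn/(n-p)}\Big)+o(1).
\end{align}

Fix $\alpha\in(0,1)$. For a class $\cC$ of $k$-tuples $(\Si_1,\dots,\Si_k)$, the maximin power is
\[
\beta(\rho,\cC)=\sup_{\varphi}\ \inf\{E\varphi:\ \Delta\ge\rho,\ (\Si_1,\dots,\Si_k)\in\cC\}.
\]
The supremum is over all tests, randomized or not, that have level $\alpha$ on $\cC$. We write $\beta(\rho)$ when $\cC$ contains all $k$-tuples.

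To describe smaller classes, define the \emph{effective dimension} of the $i$-th group by
\[
\ka_i=p-\tr\Big[n_i\Si_i^{-1}\Big(\sum_{j=1}^kn_j\Si_j^{-1}\Big)^{-1}\Big].
\]
These numbers are affine invariant, lie in $[0,p]$ and add up to $q$. For integers $d_i\in[0,p]$ with $\sum d_i=q$, let $\cC_d$ be the class on which $|\ka_i-d_i|<1$ for all $i$. Every $k$-tuple belongs to some $\cC_d$.

We consider three regimes:
\begin{itemize}
\item[(a):] $n_1-p\to\infty$ and $kp\to\infty$;
\item[(b):] $p$ is fixed, $k\to\infty$ and $n_1\ge p+5$;
\item[(c):] $k$ is fixed, $p\to\infty$, each $p/n_i$ is bounded away from $0$ and $\infty$, and $\limsup d_i/n_i<1$ for all $i$.
\end{itemize}
In (a) the ratio $p/n_1$ may tend to one, the design may be arbitrarily unbalanced, and $k$ may be fixed or grow at any rate. In (c) the dimension may exceed every $n_i$. Put
\[
\si^2=2p\sum_{i=1}^{k-1}\frac{n_i-2}{n_i-p-4},\qquad \si_d^2=2\sum_{i=1}^k\frac{d_in_i}{n_i-d_i}.
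\]
Then we have the following theorems.

\begin{theorem}\label{th1}
Under (a) or (b),
\[
\sup_{\rho>0}\big|\beta(\rho)-\Phi(-\xi_\alpha+\rho/\si)\big|\to0 .
\]
\end{theorem}

\begin{theorem}\label{th2}
(i) Under (c),
\[
\sup_{\rho>0}\big|\beta(\rho,\cC_d)-\Phi(-\xi_\alpha+\rho/\si_d)\big|\to0 .
\]
(ii) For any $k$, $p$ and sample sizes, if $d_i\ge n_i$ for some $i$, then $\beta(\rho,\cC_d)=\alpha$ for all $\rho>0$. In particular, $\beta(\rho)=\alpha$ for all $\rho>0$ if $p\ge n_1$.
\end{theorem}

In regime (b) the critical distance has order $\sqrt k$. The next theorem shows that this fails for smaller groups.

\begin{theorem}\label{th3}
Let $p$ and $m\in\{1,2,3,4\}$ be fixed, let $n_i=p+m$ for all $i$, and let $k\to\infty$. Put $\rho_k=k^{2/m}$ if $m\le3$ and $\rho_k=\sqrt{k\log k}$ if $m=4$. Then $\beta(\rho)\to\alpha$ if $\rho/\rho_k\to0$, and $\beta(\rho)\to1$ if $\rho/\rho_k\to\infty$.
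\end{theorem}

We now construct the test which attains the bounds under (a) and (c). Let $Y_{i1},\dots,Y_{i,n_i-1}$ be the orthonormal Helmert contrasts of the $i$-th sample, divided by $\sqrt{n_i}$. They are i.i.d.\ $N_p(0,\Si_i/n_i)$ and independent of the sample mean $\bar X_i$. Let $(C_1,\dots,C_k)$ be the $q\times kp$ matrix of the map $(x_1,\dots,x_k)\mapsto(x_1-x_k,\dots,x_{k-1}-x_k)$.

Split the contrasts of the $i$-th group into three sets of sizes $r\ge1$, $r_i\ge0$ and $\nu_i\ge1$. The first two sets will be small. From the first sets form
\[
D_0=\sum_{i=1}^kC_i\bar X_i,\qquad D_j=\sum_{i=1}^kC_iY_{ij},\quad j=1,\dots,r .
\]
Let $M_i^*$ and $M_i$ be the sums of $C_iY_{ij}Y_{ij}'C_i'$ over the second and the third set, respectively. Put $N_i=\max\{\nu_i,\min(\nu_i,p)+r\}$. The divisor $t_i$ of $M_i$ is determined from the data by the equations
\begin{align}\label{t}
t_i=N_i-\tr\Big[\frac{M_i}{t_i}\Big(\sum_{j=1}^k\frac{M_j}{t_j}\Big)^{-1}\Big],\qquad i=1,\dots,k .
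\end{align}

\begin{lemma}\label{let}
If $\sum_iM_i$ is nonsingular, then \eqref{t} has a unique positive solution. It maximizes a strictly concave function, depends smoothly on the data, and satisfies $r\le t_i\le N_i$.
\end{lemma}

For a constant $z\ge0$ define
\[
\tilde A=\Big(\sum_{i=1}^k\frac{M_i}{t_i}+z\sum_{i=1}^k\frac{M_i^*}{r_i}\Big)^{-1},\qquad Q_j=D_j'\tilde AD_j,\quad j=0,\dots,r .
\]
The second sum is omitted when $z=0$, and we put $\tilde A=0$ when $\sum_iM_i$ is singular. Let $J$ be the rank of $Q_0$ among $Q_0,\dots,Q_r$ in decreasing order, with ties broken at random. The test $\varphi^*$ rejects $H_0$ if $J-U\le\alpha(r+1)$, where $U$ is an independent uniform variable on $(0,1)$.

\begin{theorem}\label{th4}
(i) For all $k$, $p$, sample sizes and covariance matrices, $E\varphi^*=\alpha$ under $H_0$, and $E\varphi^*\ge\alpha$ otherwise.

(ii) Under (c), take $r=\lfloor\sqrt{n_1}\rfloor$, $r_i=0$ and $z=0$. Then, uniformly over $\cC_d$ and all means,
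\[
E\varphi^*\ge\Phi(-\xi_\alpha+\Delta/\si_d)-o(1).
\]

(iii) Under (a), take $r=\lfloor\sqrt{n_1-p}\rfloor$, $r_i=\lfloor(n_i-p)^{3/4}\rfloor$ and $z=\sqrt{\min(r,\si)}/\si$. Then, uniformly over all covariance matrices and means,
\[
E\varphi^*\ge\Phi(-\xi_\alpha+\Delta/\si)-o(1).
\]
\end{theorem}

The test in (ii) does not depend on $d$. So a single test is asymptotically maximin on all the classes $\cC_d$ allowed by (c). Under (b) the bound is attained by a modification of Cochran's test, given in Subsection \ref{small}.

\begin{remark}
The choice $t_i=\nu_i$, $z=0$ gives James's statistic. In high dimension the inverse matrix in that statistic is inflated, by a factor that depends on the direction. Equation \eqref{t} charges each group for the degrees of freedom that it spends on the inversion. The main work below is to show that this removes the inflation in every direction, at the smallest possible worst-case variance. The term with $z$ only serves to exclude outlying eigenvalues of $\tilde A$.
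\end{remark}

\begin{remark}
Several ingredients are classical. The replicates $D_j$ come from the device of \citet{Scheffe}, \citet{Bennett} and \citet{And63}. The calibration by ranks is the Monte Carlo test of \citet{Dwass}. \citet{Wang} also separates the contrasts used for weighting from those used for calibration. Equation \eqref{t} is suggested by deterministic equivalents such as those of \citet{CDS}, and by the inversion bias correction of \citet{DLDM}. Our least favourable distributions are built from the priors of \citet{KS}.
\end{remark}

\begin{remark}
Unlike \citet{HBWW}, we assume normality throughout. Theorem \ref{th1} does not cover the boundary case in which $p\to\infty$ while $n_1-p$ stays positive and bounded.
\end{remark}

\section{Other tests and a numerical comparison}

The exact test of \citet{Bennett} and \citet{And63} applies Hotelling's test to $n_1$ vectors of dimension $q$. It needs $n_1>(k-1)p$. When $q/n_1$ has a limit in $(0,1)$, its power is \eqref{bs} with $(p,n)$ replaced by $(q,n_1)$. For $k=2$ this agrees with Theorem \ref{th1}. That case reduces to the one-sample problem, where the minimax property of Hotelling's test has been studied since \citet{GKS}. For $k\ge3$, Theorem \ref{th1} shows that the test is not maximin, and that slightly more than $p$ observations per group suffice however many groups there are.

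The power of the test of \citet{HBWW} is governed by $\sum_{i<j}\|\mu_i-\mu_j\|^2$. A shift in a direction of very small variance makes this sum small while $\Delta$ is large, so that test guarantees no power at a given $\Delta$. Theorem \ref{th2}(ii) shows that every test has this weakness when $p\ge n_1$. Theorem \ref{th4} shows that it can be avoided when $n_1-p\to\infty$.

If the covariance matrices happen to be equal, then $\ka_i=p(1-n_i/n)$ with $n=\sum n_i$. For $k=2$ and $n_1=n_2$ this gives $\si_d^2\sim2pn/(n-p)$. So $\varphi^*$ has the power \eqref{bs} of the pooled Hotelling test for every $y<1$, although it is valid for all pairs of covariance matrices.

Table \ref{tab} evaluates the asymptotic formulas for one of the designs used by \citet{HBWW}; it is not a simulation. Each entry is the factor by which $\Delta$ must be increased to reach the power available with known covariance matrices.

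\begin{table}[h]
\caption{$k=3$ and $(n_1,n_2,n_3)=(100,200,300)$.}\label{tab}
\begin{tabular}{lccc}
\hline
&$p=20$&$p=50$&$p=100$\\ \hline
Bennett--Anderson test&1.29&undefined&undefined\\
Best test, all covariance matrices&1.10&1.32&$\infty$\\
Best test, $\ka_i=p(1-n_i/n)$&1.06&1.18&1.82\\ \hline
\end{tabular}
\end{table}

\section{Technical details}

Subsections \ref{wts}--\ref{small} prove that the stated powers can be attained. Subsection \ref{low} proves that they cannot be exceeded. All estimates hold along arbitrary sequences of parameters, which gives the uniformity in the theorems. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. The letter $C$ denotes a constant that may change from line to line.

Let $\Omega=\sum_iC_i\Si_iC_i'/n_i$. The test $\varphi^*$ is unchanged if every $C_i$ is replaced by $\Omega^{-1/2}C_i$, and we make this replacement. Put $V_i=(\Si_i/n_i)^{1/2}C_i'$ and $K_i=V_i'V_i$. Then
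\[
\sum_iK_i=I_q,\qquad D_0\sim N(\theta,I_q),\qquad D_j\sim N(0,I_q)\quad(j\ge1).
\]
Stack the $V_i$ into a $kp\times q$ matrix $V$. Then $VV'$ is the projection onto the orthogonal complement of $\{(\sqrt{n_i}\,\Si_i^{-1/2}\mu)_{i\le k}:\mu\in\mathbb R^p\}$. Hence $|\theta|^2=\Delta$ and $\tr K_i=\ka_i$.

We can write $M_i=\sum_{j\le\nu_i}g_{ij}g_{ij}'$, where $g_{ij}=V_i'\zeta_{ij}$ and the $\zeta_{ij}$ are i.i.d.\ $N(0,I_p)$. Denote
\[
W_i=M_i/t_i,\quad W=\sum_iW_i,\quad A=W^{-1},\quad H_i=A^{1/2}W_iA^{1/2},\quad h_i=\tr H_i .
\]
Thus $\sum_iH_i=I$, and \eqref{t} reads $t_i=N_i-h_i$. Also denote
\[
\gamma_i=\tr(K_iA),\qquad w_i=\gamma_i/t_i,\qquad e_i=(\nu_i-h_i)/t_i\in[0,1].
\]

\subsection{Proof of Lemma \ref{let}.}\label{wts}
Let $p_i=\min(\nu_i,p)$. As $H_i\preceq I$ has rank at most $p_i$, we have $h_i\le p_i\le N_i-r$. For positive $t$ put
\[
\Psi(t)=\log\det W+\sum_i(N_i\log t_i-t_i).
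\]
Differentiation gives $t_i\,\partial\Psi/\partial t_i=N_i-h_i-t_i$ and $t_st_i\,\partial^2\Psi/\partial t_s\partial t_i=-\cH_{si}$, where
\[
\cH_{si}=(N_s-2h_s)\delta_{si}+\tr(H_sH_i).
\]
Write $H_i=F_iF_i'$ with $F_i$ of size $q\times p_i$, and put $F=(F_1,\dots,F_k)$. Since $FF'=I$, the matrix $\Pi=I-F'F$ is a projection. For $\tau\in\mathbb R^k$ and $\mathcal T=\operatorname{diag}(\tau_iI_{p_i})$, expanding the square shows that
\begin{align}\label{H}
\tau'\cH\tau=\sum_i(N_i-p_i)\tau_i^2+\|\Pi\mathcal T\Pi\|_F^2\ge r|\tau|^2 .
\end{align}
So $\Psi$ is strictly concave. It increases in $t_i$ when $t_i<r$ and decreases when $t_i>N_i$. Hence it has exactly one critical point, and there $r\le t_i\le N_i$. Smoothness follows from the implicit function theorem. \qed

We shall need the derivative of the solution. Suppose that the data move, and put $X_l=A^{1/2}\dot M_lA^{1/2}/t_l$ and $\tau_i=\dot t_i/t_i$. Differentiating $W$ and \eqref{t}, we get
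\begin{align}\label{dt}
A^{1/2}\dot WA^{1/2}=\sum_l(X_l-\tau_lH_l),\qquad (\cH\tau)_s=\sum_l\tr[(H_s-\delta_{sl}I)X_l].
\end{align}

\subsection{Integration by parts.}
Assume that $r\ge4$. Fix $x\in\mathbb R^q$, put $y=Ax$, and let $u$ stand for either $x$ or $y$. Define
\[
a_l=A^{1/2}K_lu,\qquad b_l=H_lA^{1/2}x .
\]
Since $H_l^2\preceq H_l$, we have $\sum_l|b_l|^2\le x'Ax$. Put $\ep_l=|a_l||b_l|/t_l$ if $u=x$, and $\ep_l=(|a_l||b_l|+y'K_ly)/t_l$ if $u=y$.

Let $\partial_l$ be the derivative along the motion
\[
\dot\zeta_{lj}=t_l^{-1}(g_{lj}'y)V_lu,\qquad j=1,\dots,\nu_l,
\]
with the other groups fixed. For this motion $X_l=(a_lb_l'+b_la_l')/t_l$, so $\|X_l\|_1\le2\ep_l$. Also $\sum_s|\tr(H_sX_l)|\le\|X_l\|_1$. Then \eqref{H} and \eqref{dt} give $|\tau|\le4\ep_l/r$, and therefore
\begin{align}\label{slope}
|\partial_lt_i|\le\ep_lt_i,\qquad -3\ep_lA\preceq\partial_lA\preceq3\ep_lA .
\end{align}
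In particular, $|\partial_lF|\le6\ep_lF$ when $F$ is any of $t_i$, $x'Ax$, $\gamma_i$, $w_i$, $\|A\|$ and $\tr A^2$. We say that a locally Lipschitz function $f_l$ of the data has \emph{envelope} $\bar f_l$ if $|f_l|\le\bar f_l$ and $|\partial_lf_l|\le\ep_l\bar f_l$ almost everywhere.

The next lemma will be used in two settings, and Gaussian integration by parts is legitimate in both. Under (c), the functions $f_l$ vanish when $\|A\|$ exceeds a constant, and all expressions and their derivatives grow polynomially in $\zeta$. Under (a), let $U_l=\sum_j\zeta_{lj}\zeta_{lj}'$. All expressions and their derivatives are bounded by polynomials of fixed degree in $|\zeta|$ and $\max_l\|U_l^{-1}\|$. These are integrable once $\min_l\nu_l-p$ is large, and almost every coordinate line misses the set where some $U_l$ is singular.

\begin{lemma}\label{ibp}
In these settings, let $f_l$ have envelope $\bar f_l$ for $l=1,\dots,k$. If $u=x$, then
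\begin{align}\label{I}
\Big|E\sum_lf_l\,(x'W_ly-e_lx'K_ly)\Big|\le\frac Cr\,E\Big(x'Ax\sum_l\bar f_l^{\,2}\,x'K_lAK_lx\Big)^{1/2}.
\end{align}
If $u=y$, then with $\Lambda=\|\sum_l\bar f_lt_l^{-1}A^{1/2}K_lA^{1/2}\|$,
\begin{align}\label{II}
\Big|E\sum_lf_l\big((1+w_l)y'W_ly-e_ly'K_ly\big)\Big|\le\frac C{\sqrt r}\,E\Big(\Lambda\,x'Ax+\sum_l\bar f_l\,y'K_ly\Big).
\end{align}
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Put $\Xi_{lj}=f_lt_l^{-1}(g_{lj}'y)V_lu$. Then
\[
E\sum_lf_l\,u'W_ly=E\sum_{l,j}\zeta_{lj}'\Xi_{lj}=E\sum_{l,j}\operatorname{div}_{\zeta_{lj}}\Xi_{lj}.
\]
We regard $\Xi$ as a function of $\zeta$, $f$ and $\log t$, and split the divergence into three parts by the chain rule. Denote
\[
\mathcal E=\Big(x'Ax\sum_l\bar f_l^{\,2}|a_l|^2/t_l^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\sum_l\bar f_l|a_l||b_l|/t_l\le\mathcal E$.

First keep $f$ and $t$ fixed. If $g=g_{lj}$ moves with velocity $v$, then $\dot y=-t_l^{-1}A(vg'+gv')y$. Differentiating the factor $g_{lj}'y$ and summing over $j$ gives
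\[
\frac{f_l}{t_l}\big[(\nu_l-h_l)u'K_ly-y'W_lAK_lu\big]=f_l\big[e_lu'K_ly-a_l'b_l/t_l\big].
\]
When $u=y$, differentiating the factor $u$ gives in addition
\[
-f_l\big[w_l\,y'W_ly+a_l'b_l/t_l\big].
\]
These are the main terms in \eqref{I} and \eqref{II}, with a total error of at most $2\mathcal E$.

Second, the dependence through $f$ contributes $\sum_l\partial_lf_l$. Its absolute value is at most $\mathcal E$ if $u=x$, and at most $\mathcal E+r^{-1}\sum_l\bar f_l\,y'K_ly$ if $u=y$.

Third, the dependence through $t$ contributes the sum over $i$ of the derivative of $\log t_i$ along the motion $\dot\zeta=\partial\Xi/\partial\log t_i$. We have $\partial y/\partial\log t_i=A^{1/2}b_i$. With the notation $a\circ b=ab'+ba'$, this motion has
\[
X_l^{(i)}=\frac{f_l}{t_l}\,a_l\circ(H_l-\delta_{il}I)b_i+1_{\{u=y\}}\,b_l\circ B_lb_i,\qquad B_l=\frac{f_l}{t_l}A^{1/2}K_lA^{1/2}.
\]
By \eqref{dt}, the contribution is $\tr(\cH^{-1}\mathcal N)$ with $\mathcal N_{si}=\sum_l\tr[(H_s-\delta_{sl}I)X_l^{(i)}]$. By \eqref{H}, its absolute value is at most $\|\mathcal N\|_1/r$.

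For every vector $v$ and every $l$,
\begin{align}\label{two}
\sum_s|(H_s-\delta_{sl}I)v|^2\le2|v|^2 .
\end{align}
A term $v_l\circ v_{li}$ in $X^{(i)}_l$ adds the matrix $\big(2\sum_l v_l'(H_s-\delta_{sl}I)v_{li}\big)_{s,i}$ to $\mathcal N$. This is a product of two matrices. Its nuclear norm is at most the product of their Frobenius norms, and so at most
\[
2\Big(2\sum_l|v_l|^2\sum_{l,i}|v_{li}|^2\Big)^{1/2}.
\]
For the first term of $X_l^{(i)}$ this is at most $4\mathcal E$, by \eqref{two} again. For the second it is at most $3\Lambda\,x'Ax$, because $\sum_lB_l^2\preceq\Lambda^2I$.

Now \eqref{I} follows from $t_l\ge r$. If $u=y$, then $\bar f_l|a_l|^2/t_l\le\Lambda\,y'K_ly$. Hence $\mathcal E^2\le r^{-1}\Lambda\,x'Ax\sum_l\bar f_l\,y'K_ly$, which gives \eqref{II}.
\end{proof}

\subsection{Proof of Theorem \ref{th4}.}
The vectors $D_0,\dots,D_r$ are independent of $\tilde A$, and they are i.i.d.\ under $H_0$. Thus $(J-U)/(r+1)$ is uniform under $H_0$. The rejection probability is nondecreasing in $Q_0$. Given $\tilde A$, the variable $Q_0$ is stochastically smallest at $\theta=0$, by the inequality of \citet{And55}. This proves (i).

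Let $s=\si_d$ in (ii) and $s=\si$ in (iii). Passing to subsequences, assume that $\Delta/s\to\delta\in[0,\infty]$. The case $\delta=0$ follows from (i), so let $\delta>0$. In the next two subsections we prove that
\begin{align}\label{three}
\theta'\tilde A\theta=(1+o_p(1))\Delta,\qquad2\tr\tilde A^2\le(1+o_p(1))s^2,\qquad\|\tilde A\|=o_p(s).
\end{align}

To conclude from \eqref{three}, we condition on $\tilde A$. It is enough to treat nonrandom matrices which satisfy \eqref{three} with $o$ in place of $o_p$, and for which $2\tr\tilde A^2/s^2\to v^2\le1$. For $\zeta\sim N(0,I_q)$, Lyapunov's theorem gives
\[
(\zeta'\tilde A\zeta-\tr\tilde A)/s\stackrel d\to N(0,v^2).
\]
As $r\to\infty$, the critical order statistic of $Q_1,\dots,Q_r$ is $\tr\tilde A+s(v\xi_\alpha+o_p(1))$. Write $D_0=\theta+\zeta$. The cross term $\zeta'\tilde A\theta$ has variance at most $\|\tilde A\|\theta'\tilde A\theta=o(\Delta^2)$. Hence $Q_0=\zeta'\tilde A\zeta+(1+o_p(1))\Delta$. The power therefore tends to $\Phi(-\xi_\alpha+\delta/v)\ge\Phi(-\xi_\alpha+\delta)$, where $\delta/0=\infty$. \qed

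\subsection{Proof of \eqref{three} under (a).}
Let $m_i=n_i-p$ and $c_i=n_i/m_i$. We have $\nu_i-p\sim m_i$ uniformly in $i$, so eventually $N_i=\nu_i$ and $e_i=1$. Since $\ka_i\le p$, $\sum\ka_i=(k-1)p$ and $n_k$ is the largest sample size,
\begin{align}\label{sig}
2\sum_{i=1}^kc_i\ka_i\le\si^2,\qquad\sum_{i=1}^kp^2/m_i\le\si^2 .
\end{align}

\emph{Step 1: quadratic forms in $A$.} Let $S=\sup_{|x|=1}\|x'Ax\|_{L^2}$, which is finite. For a unit vector $x$, apply \eqref{I} with $f_l=1-x'Ax$ and $\bar f_l=C(1+x'Ax)$. We have $\sum_lW_ly=x$ and $\sum_l|K_lx|^2\le1$. The H\"older and Minkowski inequalities then give
\[
E(1-x'Ax)^2\le\frac Cr(1+S)^{3/2}\Big\|\sum_lx'K_lAK_lx\Big\|_{L^2}^{1/2}\le\frac Cr(1+S)^2 .
\]
Taking the supremum over $x$ shows that $S\le2$ for large $r$. Consequently, for all $x$ and $i$,
\begin{align}\label{iso}
\big\|x'Ax-|x|^2\big\|_{L^2}\le C|x|^2/\sqrt r,\qquad\|\gamma_i-\ka_i\|_{L^2}\le C\ka_i/\sqrt r .
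\end{align}
The second bound follows by summing the first over the columns of $V_i'$.

\emph{Step 2: the trace of $A^2$.} Put $\hat c_l=1+\tr U_l^{-1}$. Each diagonal entry of $U_l^{-1}$ is distributed as $1/\chi^2_{\nu_l-p+1}$. Hence, uniformly in $l$,
\begin{align}\label{chat}
E\hat c_l\sim c_l,\qquad Var(\hat c_l)\le Cp^2/m_l^3 .
\end{align}
We have $K_l\preceq\|U_l^{-1}\|M_l$. Also $H_l\preceq I$ implies that $V_lAV_l'/t_l\preceq U_l^{-1}$. Thus
\begin{align}\label{dom}
\Big\|\sum_l(\hat c_lt_l)^{-1}A^{1/2}K_lA^{1/2}\Big\|\le1,\qquad1+w_l\le\hat c_l .
\end{align}
For $u=y$ we have $\partial_l\hat c_l=-2t_l^{-1}y'V_l'U_l^{-1}V_ly$, so that $|\partial_l\hat c_l|\le2\ep_l\hat c_l$. Moreover $\partial_l\hat c_i=0$ for $i\ne l$. Define
\begin{align}\label{T}
T=\sum_{i,l}\frac{\hat c_i}{\hat c_l}\tr(AK_lAK_i),\qquad T_0=\sum_i\hat c_i\gamma_i .
\end{align}
The traces in $T$ are nonnegative, symmetric in $(i,l)$, and add up to $\tr A^2$. Since $\hat c_i/\hat c_l+\hat c_l/\hat c_i\ge2$, we get $T\ge\tr A^2$. By \eqref{sig}--\eqref{chat},
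\[
E\Big|T_0-\sum_ic_i\ka_i\Big|=o(\si^2).
\]

Let $F=\phi(2\tr A^2/\si^2)$, where $\phi$ is a smooth function with values in $[0,1]$ that is constant outside a bounded interval. Apply \eqref{II} with $f_l=F\hat c_i/\hat c_l$ and $\bar f_l=C_\phi\hat c_i/\hat c_l$. Sum over the columns $x$ of $V_i'$, and then over $i$. By \eqref{dom} we obtain
\[
E[F(T-T_0)]\le C_\phi r^{-1/2}E(T+T_0).
\]
The choice $\phi=1$ gives $ET=O(\si^2)$. Next fix $\eta>0$, and let $\phi$ vanish on $[0,1+\eta]$ and equal one on $[1+2\eta,\infty)$. Then
\[
\tfrac12\eta\si^2EF\le E[F(T-T_0)]+E\Big|T_0-\sum_ic_i\ka_i\Big|=o(\si^2).
\]
Therefore $2\tr A^2\le(1+o_p(1))\si^2$. Since $0\preceq\tilde A\preceq A$, the second relation in \eqref{three} follows.

\emph{Step 3: the signal.} The definition of $z$ gives $z\si\to\infty$ and $z(1+\si/\sqrt{m_1})\to0$. By \eqref{II} with $f_l=1/\hat c_l$ and $x=\theta$, together with \eqref{dom} and \eqref{iso},
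\[
E\sum_l\theta'AK_lA\theta/\hat c_l\le C\Delta .
\]
By \eqref{sig} and \eqref{chat},
\[
\max_l\hat c_l\le\max_lE\hat c_l+\Big(\sum_l(\hat c_l-E\hat c_l)^2\Big)^{1/2}=O_p(1+\si/\sqrt{m_1}).
\]
Hence $z|A\theta|^2=o_p(\Delta)$. The matrix $W^*=\sum_iM_i^*/r_i$ is independent of $A$ and has mean $I$. Thus
\[
0\le\theta'(A-\tilde A)\theta\le z\,\theta'AW^*A\theta=o_p(\Delta).
\]
With \eqref{iso}, this proves the first relation in \eqref{three}.

\emph{Step 4: the norm of $\tilde A$.} Let $B=A^{1/2}W^*A^{1/2}$, so that $\tilde A=A^{1/2}(I+zB)^{-1}A^{1/2}$. Since $A\preceq\|B-A\|I+B$, we have
\[
\|\tilde A\|=\|(I+zB)^{-1/2}A(I+zB)^{-1/2}\|\le\max(\|B-A\|,1/z).
\]
It remains to show that $\|B-A\|=o_p(\si)$.

Let $R_a$ be independent centred symmetric matrices. Expanding the fourth power and using $\tr(R_aR_bR_aR_b)\le\tr(R_a^2R_b^2)$, we get
\[
E\tr\Big(\sum_aR_a\Big)^4\le\sum_aE\tr R_a^4+3\tr\Big(\sum_aER_a^2\Big)^2 .
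\]
Given $A$, the matrix $B-A$ is such a sum. Group $i$ contributes $r_i$ terms $(gg'-G_i)/r_i$, where $g\sim N(0,G_i)$, $G_i=A^{1/2}K_iA^{1/2}$ and $\tr G_i=\gamma_i$. Each of them satisfies $ER_a^2\preceq2\gamma_iG_i/r_i^2$ and $E\tr R_a^4\le C\gamma_i^4/r_i^4$. With $\Gamma=\sum_i\gamma_i^2r_i^{-3/2}$, it follows that
\[
E(\|B-A\|^4\mid A)\le C(\Gamma^2+\Gamma\tr A^2).
\]
Finally, $E\Gamma\le C\sum_ip^2m_i^{-9/8}=o(\si^2)$ by \eqref{iso} and \eqref{sig}. This completes the proof. \qed

\subsection{Proof of \eqref{three} under (c).}
Here $\tilde A=A$ and $\si_d^2\asymp p$. For some $\eta>0$ we eventually have $\ka_i\le(1-\eta)\nu_i$ for all $i$.

\emph{Step 1: the norm of $A$.} We use the following case of the comparison theorem of \citet{Gordon}. Let $\mathcal X_{v,u}$ and $\mathcal Y_{v,u}$ be continuous centred Gaussian processes on a product of compact sets. Suppose that $E\mathcal X_{v,u}\mathcal X_{\tilde v,\tilde u}\ge E\mathcal Y_{v,u}\mathcal Y_{\tilde v,\tilde u}$ always, with equality when $v=\tilde v$. Then $\min_v\max_u\mathcal X$ is stochastically at least as large as $\min_v\max_u\mathcal Y$.

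Let $v\in\mathbb R^q$ and $u=(u_1,\dots,u_k)$, $u_i\in\mathbb R^{\nu_i}$, be unit vectors, and put $v_i=V_iv$. With new independent standard normal $\pi_i\in\mathbb R$, $\omega_i\in\mathbb R^{\nu_i}$ and $\zeta_i\in\mathbb R^p$, define
\begin{align*}
\mathcal X_{v,u}&=\sum_i\nu_i^{-1/2}\Big(\sum_ju_{ij}\zeta_{ij}'v_i+\pi_i|u_i||v_i|\Big),\\
\mathcal Y_{v,u}&=\sum_i\nu_i^{-1/2}\big(|v_i|\,\omega_i'u_i+|u_i|\,\zeta_i'v_i\big).
\end{align*}
The difference of the covariances is
\[
\sum_i\nu_i^{-1}(|u_i||\tilde u_i|-u_i'\tilde u_i)(|v_i||\tilde v_i|-v_i'\tilde v_i),
\]
so the theorem applies.

Let $B$ be the $q\times k$ matrix with columns $V_i'\zeta_i/\sqrt{\nu_i}$. Chebyshev's inequality gives $B'B=\operatorname{diag}(\ka_i/\nu_i)+o_p(1)$. Taking $u_i=|v_i|\omega_i/|\omega_i|$, we get
\[
\min_v\max_u\mathcal Y\ge\min_i|\omega_i|/\sqrt{\nu_i}-\|B\|\ge1-\sqrt{1-\eta}-o_p(1).
\]
On the other hand, $\min_v\max_u\mathcal X=\lambda_{\min}^{1/2}(\sum_iM_i/\nu_i)+o_p(1)$. As $t_i\le N_i\le2\nu_i$, there is a constant $K$ with $P(\|A\|\le K)\to1$. This proves the third relation in \eqref{three}.

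\emph{Step 2: the divisors.} Let $\chi\in[0,1]$ be a smooth function of $\|A\|$ which equals one on $[0,K]$ and vanishes on $[2K,\infty)$. Put $\chi=0$ when $\sum_iM_i$ is singular. Denote
\[
\phi_l=1-e_l=(N_l-\nu_l)/t_l,\qquad R=\sum_l\phi_lK_l .
\]
For a unit vector $x$, apply \eqref{I} with $f_l=\chi\,(1-x'(I-R)Ax)$ for all $l$. By \eqref{slope}, its envelope is $C1_{\{\|A\|\le2K\}}$. Hence
\begin{align}\label{c1}
E\chi\,(1-x'(I-R)Ax)^2\le C/r .
\end{align}
Summing over the columns of $V_l'$ gives $\ka_l=\gamma_l-\tr(K_lRA)+o_p(p)$.

Next fix $l$, take $f_l=\chi\,(h_l-e_l\gamma_l)$, and set the other functions to zero. The envelope is now $Cp1_{\{\|A\|\le2K\}}$. Summing \eqref{I} over an orthonormal basis gives $E\chi\,(h_l-e_l\gamma_l)^2\le Cp^2/r$. Therefore
\begin{align}\label{c2}
h_l-\ka_l=\tr(K_lRA)-\phi_l\gamma_l+o_p(p).
\end{align}
Because $VV'\preceq I$, we have $R^2\preceq\sum_l\phi_l^2K_l$. Multiplying \eqref{c2} by $\phi_l$ and summing, we obtain
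\[
\sum_l\phi_l(h_l-\ka_l)\le o_p(p)\sum_l\phi_l .
\]
But \eqref{t} gives
\[
\phi_l(h_l-\ka_l)=\phi_l(N_l-\ka_l)-(N_l-\nu_l)\ge\eta\nu_l\phi_l-r .
\]
Hence $\sum_l\phi_l=O_p(r/p)=o_p(1)$. Now \eqref{c1} yields the first relation in \eqref{three}. Moreover, $\gamma_l$ and $h_l$ both equal $\ka_l+o_p(p)$, so
\[
1+w_l=n_l/(n_l-\ka_l)+o_p(1).
\]

\emph{Step 3: the trace of $A^2$.} Multiply $\chi$ by smooth cutoffs in the $e_l$ and $w_l$. We can do this so that $P(\chi=1)\to1$ still holds, while $e_l\ge1/2$ and $w_l\le C$ on the support of $\chi$. Define $T$ and $T_0$ by \eqref{T}, now with $\hat c_l=(1+w_l)/e_l$. Apply \eqref{II} with
\[
f_l=\chi\,(T-T_0)\,\hat c_i/(1+w_l).
\]
By \eqref{slope}, its envelope is $Cp$ on the support of $\chi$ and zero elsewhere. Summing over the columns of $V_i'$ and over $i$ gives $E\chi\,(T-T_0)^2\le Cp^2/\sqrt r$. Thus
\[
\tr A^2\le T=\sum_i\frac{n_i\ka_i}{n_i-\ka_i}+o_p(p)=\tfrac12\si_d^2+o_p(p),
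\]
which is the second relation in \eqref{three}. \qed

\subsection{Proof of attainability under (b) and in Theorem \ref{th3}.}\label{small}
Let $S_i$ be the $i$-th sample covariance matrix, $m_i=n_i-p$, and $\omega_i=\max(m_i-2,1)$. Put
\[
T_i(\mu)=\frac{\omega_in_i}{n_i-1}(\bar X_i-\mu)'S_i^{-1}(\bar X_i-\mu).
\]
Let $\hat\mu$ minimize $\sum_iT_i(\mu)$, and write $T_i=T_i(\hat\mu)$. Then $T_i=(Z_i+\eta_i)'P_i(Z_i+\eta_i)$, where
\[
Z_i=\sqrt{n_i}\,\Si_i^{-1/2}(\bar X_i-\mu_i),\qquad\eta_i=\sqrt{n_i}\,\Si_i^{-1/2}(\mu_i-\hat\mu),
\]
and $\omega_iP_i^{-1}$ is Wishart $W_p(n_i-1,I)$, independent of $Z_i\sim N(0,I_p)$. In particular $Z_i'P_iZ_i\sim\omega_i\chi^2_p/\chi^2_{m_i}$, and each diagonal entry of $P_i$ is distributed as $\omega_i/\chi^2_{m_i}$.

Stack the vectors into $Z$ and $\eta$, and let $\mathbf P=\operatorname{diag}(P_i)$. We have $|\eta|^2\ge\Delta$. The vector $\eta$ lies in a nonrandom subspace of dimension $p$ under $H_0$, and of dimension $p+1$ otherwise. Let the columns of $O$ be an orthonormal basis of this subspace, and let $O_i$ be its $i$-th block of rows. Put
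\[
\Gamma=Z'\mathbf PO(O'\mathbf PO)^{-1}O'\mathbf PZ .
\]
Then $E(\Gamma\mid\mathbf P)\le(p+1)\|\mathbf P\|$, and the Cauchy--Schwarz inequality gives
\begin{align}\label{sum}
\sum_iT_i\ge Z'\mathbf PZ+\eta'\mathbf P\eta-2\sqrt{\Gamma\,\eta'\mathbf P\eta}.
\end{align}
Under $H_0$ we have $\eta'\mathbf P\eta=\Gamma$ and $\sum_iT_i=Z'\mathbf PZ-\Gamma$.

\emph{Regime (b).} Here $EP_i=I$ and $\si\asymp\sqrt k$. The moments of order $9/4$ of $\|P_i\|$ and $Z_i'P_iZ_i$ are uniformly bounded. Hence $\Gamma$ and $\max_iZ_i'P_iZ_i$ are $O_p(k^{4/9})$. The variable $Z_i'P_iZ_i$ has mean $p$ and variance $2p(n_i-2)/(m_i-4)$. So Lyapunov's theorem gives $(Z'\mathbf PZ-kp)/\si\stackrel d\to N(0,1)$.

Fix $\alpha'<\alpha$, and reject $H_0$ if
\[
\sum_iT_i>kp+\xi_{\alpha'}\si\qquad\text{or}\qquad\max_iT_i>k^{0.45}.
\]
Under $H_0$, $\max_iT_i\le2\max_iZ_i'P_iZ_i+2\Gamma=O_p(k^{4/9})$. Thus the test has level $\alpha$ for all large $k$.

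Now let $\liminf\Delta/\si>0$. The set $\mathcal I=\{i:\|O_i\|_F^2>1/\log k\}$ has at most $(p+1)\log k$ elements. By independence,
\[
E\Big\|\sum_{i\notin\mathcal I}O_i'(P_i-I)O_i\Big\|_F^2\le C\sum_{i\notin\mathcal I}\|O_i\|_F^4\to0 .
\]
On the event $\max_iT_i\le k^{0.45}$,
\[
\sum_{i\in\mathcal I}|\eta_i|^2\le2\sum_{i\in\mathcal I}\big(|Z_i|^2+k^{0.45}\|P_i^{-1}\|\big)=O_p(k^{0.45}\log k)=o_p(\Delta).
\]
On this event, therefore, $\eta'\mathbf P\eta\ge(1-o_p(1))\Delta$. By \eqref{sum},
\[
\sum_iT_i\ge Z'\mathbf PZ+(1-o_p(1))\Delta .
\]
Off this event the test rejects. So the power is at least $\Phi(-\xi_{\alpha'}+\Delta/\si)-o(1)$, and we let $\alpha'\uparrow\alpha$. If $\rho/\si\to0$, the trivial bound $\beta(\rho)\ge\alpha$ suffices.

\emph{Theorem \ref{th3}.} Reject $H_0$ if $\sum_iT_i$ exceeds the upper $\alpha$ quantile $c_k$ of $Z'\mathbf PZ$. This test has level $\alpha$. The summands of $Z'\mathbf PZ$ are i.i.d., with tail asymptotic to a multiple of $x^{-m/2}$. By the classical theory of domains of attraction, $Z'\mathbf PZ-c_k=O_p(\rho_k)$. Also $\|\mathbf P\|=O_p(k^{2/m})$, so $\Gamma=O_p(\rho_k)$. Finally,
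\[
\eta'\mathbf P\eta\ge|\eta|^2/\|O'\mathbf P^{-1}O\|,\qquad E\tr(O'\mathbf P^{-1}O)\le C .
\]
By \eqref{sum}, the power tends to one when $\Delta/\rho_k\to\infty$. \qed

\subsection{Proof of the upper bounds in Theorems \ref{th1}--\ref{th3}.}\label{low}
Since $\beta(\rho)\le\beta(\rho,\cC_d)$, it is enough to bound $\beta(\rho,\cC_d)$. For the statements about $\beta(\rho)$ we take $d=(p,\dots,p,0)$.

\emph{Step 1: reduction to one-sample problems.} Partition the $p$ coordinates into sets $\mathcal J_i$ of sizes $p-d_i$. In group $i$, let the coordinates in $\mathcal J_i$ be independent $N(0,\tau)$ variables. Let the other $d_i$ coordinates be independent of them and have law $N(\mu^{(i)},\Si^{(i)})$. Put
\[
\lambda_i=n_i\mu^{(i)\prime}(\Si^{(i)})^{-1}\mu^{(i)} .
\]
As $\tau\to0$, the matrix $\tau\Si_i^{-1}$ tends to the coordinate projection on $\mathcal J_i$, and the minimizer in the definition of $\Delta$ is $O(\tau)$. Hence $\ka_i\to d_i$ and $\Delta\to\sum_i\lambda_i$.

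Take two priors on the parameters $(\mu^{(i)},\Si^{(i)})$, the first of which has all means equal to zero. Let $E_0$ and $E_1$ refer to the resulting mixtures. The coordinates in the $\mathcal J_i$ have the same law under both, so they only act as a randomization. Letting $\tau\to0$, we obtain
\begin{align}\label{red}
\beta(\rho,\cC_d)\le\sup\{E_1\varphi:E_0\varphi\le\alpha\}+P\Big(\sum_i\lambda_i\le\rho\Big).
\end{align}
The last probability is under the second prior. Groups with $d_i=0$ are omitted from now on.

\emph{Step 2: Theorem \ref{th2}(ii).} Suppose that $d_i\ge n_i=n$. Let all the coordinates that remain be independent standard normal, except for one coordinate of group $i$. Let $G$ be the $n\times(n-1)$ data matrix of $n-1$ other coordinates of that group. For the exceptional coordinate take the data vector
\[
x=Gb+e^{\upsilon}(\zeta+\vartheta\mathbf 1/\sqrt n),\qquad\zeta\sim N(0,I_n).
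\]
Here $b\sim N(0,R'I)$, and $\upsilon$ is uniform on $[0,R]$. Let $\vartheta=0$ under the first prior. Under the second let $\vartheta=\pm\sqrt{2\rho}$ with equal probabilities, so that $\lambda_i=2\rho$.

Let $o$ be a unit normal to the columns of $G$. As $R'\to\infty$, the total variation distance between the mixtures tends to that between the two laws of $(G,o'x)$. Given $G$, under either prior $o'x$ is symmetric, and $\log|o'x|$ is the sum of $\upsilon$ and an independent variable whose law does not involve $R$. So this distance tends to zero as $R\to\infty$. By \eqref{red}, $\beta(\rho,\cC_d)=\alpha$.

\emph{Step 3: the priors.} Consider one group, with dimension $d$ and sample size $n=d+m$, where $m\ge1$. Put
\[
G=\sum_jX_jX_j',\qquad B=n\bar X'G^{-1}\bar X .
\]
When the mean is zero, $B$ has the law $\mathcal B=\mathrm{Beta}(d/2,m/2)$. Following \citet{KS}, for $s\ge0$ and $v\in\mathbb R^d$ let
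\[
\Si^{-1}=I+vv',\qquad\sqrt n\,\Si^{-1}\mu=\sqrt{2s}\,v,\qquad u=|v|^2/(1+|v|^2).
\]
Then $\lambda=2su$. Give $v$ a density proportional to $(1+|v|^2)^{-n/2}e^{su}$, so that the law of $u$ is proportional to $e^{su}\mathcal B(du)$. The marginal density of the sample is proportional to
\[
e^{-\tr G/2}\int e^{-v'Gv/2+\sqrt{2sn}\,v'\bar X}dv\ \propto\ e^{-\tr G/2}(\det G)^{-1/2}e^{sB}.
\]
We use $s=0$ as the first prior, and mix over $s$ for the second. Let $\omega$ be a measure on $[0,\infty)$ such that
\begin{align}\label{joint}
e^{-s(1-u)}\,\omega(ds)\,\mathcal B(du)
\end{align}
is a probability measure. If $(s,u)$ has the law \eqref{joint}, then the likelihood ratio of the two mixtures is $\int e^{-s(1-B)}\omega(ds)$.

Different groups will be given independent priors. We denote their likelihood ratios by $L_i$, and put $L=\prod_iL_i$.

\emph{Step 4: Theorems \ref{th1} and \ref{th2}(i).} Let $m_i=n_i-d_i$, $v_i=2d_i(n_i-2)/(m_i-4)$ and $\bar\si^2=\sum_iv_i$. Then $\bar\si=\si$ under (a) and (b), and $\bar\si\sim\si_d$ under (c). Fix $\delta>0$ and put $\ep=\delta/\bar\si$, which tends to zero. We construct priors such that
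\begin{align}\label{goal}
\log E_0L^a\to\tfrac12a(a-1)\delta^2\quad(0\le a\le2),\qquad\sum_i\lambda_i\ge(\delta-o_p(1))\bar\si .
\end{align}
Under (b), call a group small if $n_i\le k^{1/4}$. In all other cases call it large. Then $m_i\to\infty$ uniformly over the large groups. We drop the index $i$.

For a large group take the single value $s_0=\ep n^2/m$. Let $b=d/n$ and $\psi(s)=\log E_0e^{s(B-b)}$. Integration by parts gives $E_0(B-b)f(B)=(2/n)E_0B(1-B)f'(B)$. With $f(B)=e^{sB}$, this becomes
\begin{align}\label{ode}
\psi'=\frac{2s}n\big[(b+\psi')(1-b-\psi')-\psi''\big].
\end{align}
For $0\le s\le2s_0$ it follows that $0\le\psi'\le4\ep(b+\psi')$, and so $\psi'\le8\ep b$ eventually. Moreover,
\[
\psi'/(1-b)\le8\ep d/m\le8\delta/\sqrt m\to0 .
\]
Hence the product in \eqref{ode} is $b(1-b)(1+o(1))$. Integrate \eqref{ode}, and note that
\[
0\le\int_0^sx\psi''(x)\,dx\le s\psi'(s)\le Cs^2b(1-b)/n .
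\]
We get $\psi(s)=(1+o(1))s^2b(1-b)/n$. Therefore, uniformly over the large groups,
\begin{align}\label{mom}
\log E_0L_i^a=\psi(as_0)-a\psi(s_0)=\big(\tfrac12a(a-1)+o(1)\big)\ep^2v_i .
\end{align}
Also $\lambda_i=2s_0u$ is stochastically larger than $2s_0B$ with $B\sim\mathcal B$. The latter has mean $(1+o(1))\ep v_i$ and variance at most $4\ep^2v_i$. These variances add up to at most $4\delta^2$.

For a small group take $\omega(ds)=\ep(m-2)\,ds$ plus a point mass $1-\ep(n-2)$ at zero. This mass is eventually positive, since $\ep\asymp k^{-1/2}$. Then
\[
L_i=1+\ep\hat\lambda,\qquad\hat\lambda=(m-2)B/(1-B)-p .
\]
Under $E_0$, the variable $\hat\lambda$ has mean zero, variance $v_i$, and a uniformly bounded moment of order $9/4$. For $x\ge-1$ and $0\le a\le2$,
\[
\big|(1+x)^a-1-ax-\tfrac12a(a-1)x^2\big|\le C|x|^{9/4}.
\]
Hence \eqref{mom} holds for the small groups too.

By \eqref{joint}, a small group has $\lambda_i=0$ with probability $1-\ep(n-2)$. Otherwise $\lambda_i$ is distributed as $\chi^2_2\chi^2_p/\chi^2_{m-2}$, with independent factors. Thus $E\lambda_i=\ep v_i$ and $E\lambda_i^{5/4}\le C\ep$. For independent centred variables, $E|\sum Y_i|^{5/4}\le2\sum E|Y_i|^{5/4}$ \citep{vBE}. So the sum of the $\lambda_i$ over the small groups differs from its mean by $O_p(\bar\si^{4/5})$. Adding over all groups proves \eqref{goal}.

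By \eqref{goal}, the moment generating function of $\log L$ under $E_1$ converges on $[-1,1]$ to that of $N(\delta^2/2,\delta^2)$. For every test $\varphi$ and every $c>0$,
\[
E_1\varphi\le cE_0\varphi+E_1(1-c/L)_+ .
\]
With $\log c=\delta\xi_\alpha-\delta^2/2$, this bounds the supremum in \eqref{red} by $\Phi(-\xi_\alpha+\delta)+o(1)$. The last term of \eqref{red} tends to zero if $\limsup\rho/\bar\si<\delta$. Now pass to a subsequence on which $\rho/\bar\si$ converges. If the limit is infinite there is nothing to prove, and otherwise we let $\delta$ decrease to it. Together with Theorem \ref{th4} and Subsection \ref{small}, this proves Theorems \ref{th1} and \ref{th2}.

\emph{Step 5: Theorem \ref{th3}.} Fix $\delta,K>0$. Put $\eta=(K/k)^{2/m}$, $g=1/(1-B+\eta)$ and $\ep=\delta/\sqrt{kE_0g^2}$. In each of the first $k-1$ groups, take $\omega(ds)=\ep e^{-\eta s}ds$ plus a point mass $1-\ep E_0g$ at zero. Then $L_i=1+\ep(g-E_0g)$, and so $E_0L^2\le e^{\delta^2}$. From \eqref{joint},
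\[
E\lambda_i=2\ep E_0(Bg^2),\qquad E\lambda_i^2=8\ep E_0(B^2g^3)\le4E\lambda_i/\eta .
\]
The density of $1-B$ is of order $x^{m/2-1}$ near zero. Hence $E_0(Bg^2)\sim E_0g^2$, and this is of order $\eta^{m/2-2}$ if $m\le3$, and of order $\log(1/\eta)$ if $m=4$.

Let $\bar\lambda=\sum_iE\lambda_i$. For large $k$ we obtain $\bar\lambda\ge c_{\delta,K}\rho_k$ and $\eta\bar\lambda\ge c\,\delta\sqrt K$, where $c_{\delta,K}>0$, and $c>0$ depends only on $p$ and $m$. If $\rho/\rho_k\to0$, then \eqref{red} and Chebyshev's inequality give
\[
\limsup\beta(\rho)\le\alpha+(e^{\delta^2}-1)^{1/2}+C/(\delta\sqrt K).
\]
Letting $K\to\infty$ and then $\delta\to0$ completes the proof. \qed

\end{document}
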